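\documentclass[12pt]{article}
\usepackage{amsmath, amsthm, amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}

\title{A chain condition for value functions, and the time scales of Markov Decision Processes and Repeated Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Renault and Venel proved that a compact non expansive Markov Decision Process has a general uniform value: one strategy is nearly optimal for all evaluations of the payoffs with small total variation. We weaken the hypotheses of this theorem and strengthen its conclusion. Compactness and non expansiveness are replaced by a one-sided chain condition on the value functions. This condition also holds for monotone problems on $\N^d$, with no stability assumption, and for splitting problems on a simplex, with no continuity assumption. The conclusion is extended to all time scales: the time axis is covered by finitely many intervals, and on each of them one strategy is $\eps$-optimal for all the evaluations which live in the interval. The last interval gives the general uniform value. We bound the number of intervals by the length of the chains. With a finite set $K$ of hidden states, the bound depends only on $|K|$ and $\eps$. For repeated games with an informed controller, the worst case is $\eps^{-|K|/2+O(1)}$.
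\end{abstract}

\section{Introduction}

In a Markov Decision Process (MDP) with finitely many states and actions, a patient decision maker does not need to know his discount factor (Blackwell, 1962). Rosenberg, Solan and Vieille (2002) obtained an approximate form of this property, the existence of the uniform value, for finite MDPs with partial observation (POMDPs). Renault (2011) extended it to dynamic programming problems whose auxiliary value functions form a precompact set, and Renault (2012) to repeated games with an informed controller.

Renault and Venel (2012) allowed the stages to be weighted by any probability $\theta$ on the positive integers, and measured impatience by $I(\theta)=\sum_t|\theta_{t+1}-\theta_t|$. Their main results, theorems 3.9 and 3.19, assume a compact state space and non expansive transitions. They state that the values $v_\theta$ converge uniformly as $I(\theta)\to 0$, and that one strategy is $\eps$-optimal for every $\theta$ with $I(\theta)$ small. This is called the general uniform value. They characterize it by invariant measures, and apply the result to POMDPs and to games with an informed controller.

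Later work went in two directions. Renault (2014) showed that the convergence of the values only requires the family $(v_\theta)$ to be totally bounded in the uniform norm. Venel and Ziliotto (2016) obtained pure strategies which are $\eps$-optimal for the pathwise long-run average, on a compact state space and under equicontinuity. For finite POMDPs, Chatterjee, Saona and Ziliotto (2022) obtained finite memory, and Venel and Ziliotto (2021) treated history-dependent weights. In all these results the $n$-stage values form a totally bounded family. All of them are also asymptotic, and a general rate of convergence is out of reach, since no algorithm approximates the long-run value of a finite POMDP (Madani, Hanks and Condon, 2003). Effective results use additional structure, such as a Doeblin condition (Chatterjee {\it et al.}, 2026).

Our main result, theorem \ref{main}, improves the theorems of Renault and Venel in two ways.

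First, we only assume that there is no infinite sequence of value functions in which each term lies, at some state, a fixed amount below all the previous terms. Under this {\it chain condition} the general uniform value exists at every initial state, and it is the smallest excessive function above $\inf_n v_n$. The condition holds whenever $(v_\theta)$ is totally bounded. It also holds in classes where the values need not converge uniformly, to which the theorems above do not apply. In particular the distance in the non expansiveness assumption need not be symmetric (corollary \ref{asym}).

Secondly, we describe all time scales and not only the last one. An evaluation lives between the scales $\alpha$ and $\beta$ if it varies slowly over $\alpha$ stages and has a mean much smaller than $\beta$. We call $[\alpha,\beta]$ a {\it plateau} if all these evaluations have nearly the same value and a common nearly optimal strategy. The position of the plateaus depends on the transitions in an uncontrollable way, but their number can be bounded. If the chains with gap $\eps/7$ have length at most $H$, then $O(H\eps^{-4})$ plateaus cover $[1,\infty]$ at a given initial state, and $O(H^2\eps^{-4})$ do so for all states at once. Both powers of $H$ are optimal. For POMDPs and for games with an informed controller, this gives bounds which do not depend on the actions, the signals, the transitions or the payoffs. Our strategies are randomized and our evaluations are deterministic, as in Renault and Venel (2012), so we do not recover the pathwise results mentioned above.

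Several ideas are borrowed. Counting fluctuations when no rate exists is classical in ergodic theory (see Avigad and Rute, 2015), and lemma \ref{square} is a weighted form of the square function estimates of Jones, Ostrovskii and Rosenblatt (1996). Blocks of variable length appear in Katznelson and Weiss (1982) and in lemma 3.4 of Renault (2011). The use of a minmax theorem over evaluations comes from Renault and Venel (2012). Our chains resemble the double limit criterion of Grothendieck (1952) and the eluder dimension of Russo and Van Roy (2013). Well-quasi-orders are a standard substitute for finiteness in verification (Finkel and Schnoebelen, 2001).

Section \ref{sec2} studies the chain condition for an arbitrary family of functions. Section \ref{sec3} states and proves the theorem for MDPs. Section \ref{sec4} contains the applications to POMDPs and repeated games, and the lower bounds.

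\section{A chain condition for families of functions}\label{sec2}

\subsection{Descending sequences}

Let $X$ be a non empty set and $\V$ a non empty family of functions from $X$ to $[0,1]$. We write $Z=\Delta_f(X)$ for the set of probabilities on $X$ with finite support. Points are identified with Dirac measures, and functions on $X$ are extended linearly to $Z$.

\begin{defi}
Let $\delta>0$. A finite or infinite sequence $(f_j,x_j)_j$ in $\V\times X$ is $\delta$-descending if
$$f_j(x_j)<f_i(x_j)-\delta\quad\text{whenever } i<j.$$
The height $H(\delta)\in\N^*\cup\{\infty\}$ is the supremum of the lengths of these sequences. The family $\V$ satisfies the chain condition if, for every $\delta>0$, there is no infinite $\delta$-descending sequence.
\end{defi}

A subsequence of a descending sequence is descending. The chain condition holds when all the heights are finite, and it may hold with infinite heights.

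\begin{pro}\label{basic}
a) If $X$ is the union of $N$ sets, on each of which every $f\in\V$ oscillates by at most $\delta/2$, then $H(\delta)\leq N\lceil 2/\delta\rceil$.

b) Assume that for every $\eta>0$ and every infinite sequence $(x_j)$ in $X$, there are $i<j$ such that $f(x_j)\leq f(x_i)+\eta$ for all $f\in\V$. Then $\V$ satisfies the chain condition.
\end{pro}

\noindent{\bf Proof:} Consider a $\delta$-descending sequence. If $i<j$ and $f_i(x_j)\leq f_i(x_i)+\delta/2$, then
\begin{equation}\label{drop}
f_j(x_j)<f_i(x_i)-\delta/2.
\end{equation}
In case a), each of the $N$ sets therefore contains $x_j$ for at most $\lceil 2/\delta\rceil$ indices $j$. In case b), suppose that the sequence is infinite. Extract a subsequence along which the numbers $f_j(x_j)$ stay in an interval of length $\delta/2$. The assumption with $\eta=\delta/2$ gives a pair satisfying (\ref{drop}), a contradiction. \hfill$\Box$

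\subsection{The case of concave functions on a simplex}

Here $X=\Delta(K)$, where $K$ is a finite set with at least two elements.

\begin{pro}\label{concave}
a) Every family of concave functions from $\Delta(K)$ to $[0,1]$ satisfies the chain condition.

b) If these functions are also $1$-Lipschitz for $\|.\|_1$, then for $\delta\leq 1$,
$$H(\delta)\leq 1+2\big(2+\sqrt{|K|}\big)^{|K|-1}\,\delta^{-(|K|+1)/2}.$$
\end{pro}

\noindent{\bf Proof:} a) Fix $\eta\in(0,1)$. Any sequence in $\Delta(K)$ has a convergent subsequence whose terms have the same support. Taking $i$ large and then $j$ much larger along it, we get $x_i\geq(1-\eta)x_j$ coordinatewise. So $x_i=(1-\eta)x_j+\eta y$ for some $y\in\Delta(K)$, and $f(x_i)\geq f(x_j)-\eta$ for all $f\in\V$. Proposition \ref{basic} b) applies.

b) We smooth the functions and compare volumes, in the spirit of Dudley (1974). Let $E$ be the affine hull of $\Delta(K)$, of dimension $d=|K|-1$, with the Euclidean distance. Let $(f_j,x_j)_{j\leq h}$ be $\delta$-descending, and put for $z\in E$:
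$$F_j(z)=\max_{x\in\Delta(K)}\Big(\min_{i\leq j}f_i(x)-\tfrac12\|z-x\|_2^2\Big).$$
The sequence $(F_j)$ is non increasing, and $F_1-F_h\leq 1$.

Fix $j\geq 2$. The function $z\mapsto\max_x\big(f_j(x)-\sqrt{|K|}\,\|z-x\|_2\big)$ is a concave $\sqrt{|K|}$-Lipschitz extension of $f_j$ to $E$. Hence $f_j$ has a supergradient $\xi$ at $x_j$, parallel to $E$, with $\|\xi\|_2\leq\sqrt{|K|}$. We have
\begin{align*}
F_j(z)&\leq f_j(x_j)+\langle\xi,z-x_j\rangle+\tfrac12\|\xi\|_2^2,\\
F_{j-1}(z)&\geq f_j(x_j)+\delta-\tfrac12\|z-x_j\|_2^2.
\end{align*}
So $F_{j-1}(z)-F_j(z)\geq\delta-\frac12\|z-x_j+\xi\|_2^2$, which is at least $\delta/2$ on the ball with center $x_j-\xi$ and radius $\sqrt\delta$. All these balls lie in the ball of radius $2+\sqrt{|K|}$ around the center of the simplex. Integrating $F_1-F_h$ over the latter gives $(h-1)\frac{\delta}{2}\delta^{d/2}\leq(2+\sqrt{|K|})^d$. \hfill$\Box$

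\subsection{Extension to probabilities}

The next lemma will replace compactness when we construct strategies. Its proof is an intersectivity argument of the kind found in Bergelson (1985).

\begin{lem}\label{lift}
If $\V$ satisfies the chain condition on $X$, then it satisfies it on $Z$.
\end{lem}

\noindent{\bf Proof:} Let $(f_j,u_j)_{j\geq1}$ be an infinite $\delta$-descending sequence in $\V\times Z$. For all $i$ and $j$, put $B_{i,j}=\{x\in X:\ f_j(x)<f_i(x)-\delta/2\}$. Since $f_i-f_j\leq\delta/2+\mathbf 1_{B_{i,j}}$, we have $u_j(B_{i,j})\geq\delta/2$ for $i<j$.

Let $P_j$ be the law on $\{0,1\}^{\N^*}$ of $(\mathbf 1_{B_{i,j}}(x))_{i\geq1}$ when $x$ has law $u_j$. Along some infinite set $M$ of indices, $P_j$ converges weakly to a probability $P$, and $P(\omega_i=1)\geq\delta/2$ for all $i$. The event that $\omega_i=1$ for infinitely many $i\in M$ has probability at least $\delta/2$. It thus contains a point $\omega^*$ of the support of $P$. Put $M'=\{i\in M:\ \omega^*_i=1\}$.

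For each finite $S\subset M'$, the cylinder $\{\omega_i=1\ \forall i\in S\}$ has positive probability under $P$, hence under $P_j$ for all large $j\in M'$. For these $j$, the set $\bigcap_{i\in S}B_{i,j}$ is non empty. We can therefore choose inductively $j_1<j_2<\dots$ in $M'$ and points $x_k\in\bigcap_{l<k}B_{j_l,j_k}$. The sequence $(f_{j_k},x_k)_k$ is infinite and $\delta/2$-descending, a contradiction. \hfill$\Box$

\section{Long-term values and time scales for Markov Decision Processes}\label{sec3}

\subsection{Plateaus and the main theorem}

An MDP $\Psi=(X,A,q,g)$ consists of non empty sets of states and actions, a transition $q:X\times A\to\Delta_f(X)$ and a payoff $g:X\times A\to[0,1]$. No topology is given. State-dependent action sets, and thus gambling houses, are covered by taking for $A$ the set of selections.

A strategy $\sigma$ maps each history $(x_1,a_1,\dots,x_t)$ to an element of $\Delta_f(A)$. It is Markov if it only depends on $t$ and $x_t$. We write $\F_t$ for the $\sigma$-algebra generated by this history, and $g_t=g(x_t,a_t)$. An evaluation is a probability $\theta$ on $\N^*$. When $x_1$ has law $u\in Z$, we put
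$$\gamma_\theta(u,\sigma)=\E_{u,\sigma}\Big(\sum_{t\geq1}\theta_tg_t\Big),\qquad v_\theta(u)=\sup_\sigma\gamma_\theta(u,\sigma).$$
The function $v_\theta$ is affine on $Z$. It is written $v_n$ when $\theta$ is uniform on $\{1,\dots,n\}$. From now on the chain condition and the height refer to the family $\V$ of all the functions $v_\theta$ on $X$.

\begin{defi}
$\Psi$ has the general uniform value $v^*(u)$ at $u$ if for each $\eps>0$ there are $\eta>0$ and a strategy $\sigma$ such that $I(\theta)\leq\eta$ implies
$$v^*(u)-\eps\leq\gamma_\theta(u,\sigma)\leq v_\theta(u)\leq v^*(u)+\eps.$$
The value exists uniformly on $X$ if this holds at all states with the same $\eta$.
\end{defi}

The second notion is the one of Renault and Venel (2012). To deal with intermediate scales we use the mean $T(\theta)=\sum_tt\theta_t$, and for $1\leq\alpha<\beta\leq\infty$ we put
$$e_{\alpha,\beta}(\theta)=\alpha I(\theta)+T(\theta)/\beta.$$
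The last term is $0$ when $\beta=\infty$, even if $T(\theta)=\infty$. For the $n$-stage evaluation, and for the discounted evaluation with rate $1/n$, we have $e_{\alpha,\beta}(\theta)\leq\alpha/n+n/\beta$. This quantity is also small for many non monotone evaluations, such as a uniform law on any union of windows which are much longer than $\alpha$ and end much before $\beta$.

\begin{defi}\label{plateau}
The interval $[\alpha,\beta]$ is an $\eps$-plateau at $u\in Z$ if there are a number $w$ and a Markov strategy $\sigma$ such that, for every evaluation $\theta$,
$$w-\eps-e_{\alpha,\beta}(\theta)\leq\gamma_\theta(u,\sigma)\leq v_\theta(u)\leq w+\eps+e_{\alpha,\beta}(\theta).$$
We denote by $J(u,\eps)$ the least number of $\eps$-plateaus at $u$ which cover $[1,\infty]$. We denote by $J(\eps)$ the least number of intervals which cover $[1,\infty]$ and are $\eps$-plateaus at every state.
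\end{defi}

A function $f:X\to\R$ is excessive if $f(q(x,a))\leq f(x)$ for all $x$ and $a$. Here is our main result.

\begin{thm}\label{main}
Let $\Psi$ be an MDP satisfying the chain condition.

1) $J(u,\eps)$ is finite for all $u\in Z$ and $\eps>0$. The MDP has a general uniform value $v^*(u)$ at every $u$, and on $X$ the function $v^*$ is the smallest excessive function above $\inf_{n\geq1}v_n$.

2) There is an absolute constant $C$ such that, for all $u\in Z$ and $\eps\in(0,1]$,
$$J(u,\eps)\leq C\,\frac{H(\eps/7)}{\eps^4}\qquad\text{and}\qquad J(\eps)\leq C\,\frac{H(\eps/7)^2}{\eps^4}.$$
In particular, if all the heights are finite then the general uniform value exists uniformly on $X$.
\end{thm}

The proof is in subsections \ref{lemmas} and \ref{proofmain}.

\subsection{Corollaries and examples}

\begin{cor}\label{compact}
If $X$ is a precompact metric space and $(v_\theta)$ is uniformly equicontinuous, then the general uniform value exists uniformly on $X$. If each $v_\theta$ is $1$-Lipschitz and $X$ is covered by $N$ sets of diameter at most $\eps/14$, then $J(u,\eps)=O(N\eps^{-5})$ and $J(\eps)=O(N^2\eps^{-6})$.
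\end{cor}

This follows from proposition \ref{basic} a). The values are equicontinuous under the hypotheses of theorem 3.9 of Renault and Venel (2012), and $1$-Lipschitz under those of their theorem 3.19 (see their subsections 3.3 and 3.4). So corollary \ref{compact} contains both existence results, and in those settings their formula and ours describe the same function.

The next corollary removes the symmetry from their hypotheses.

\begin{cor}\label{asym}
Let $\rho:X\times X\to\R_+$ be any function, and let $\omega:\R_+\to\R_+$ be continuous, concave and non decreasing, with $\omega(0)=0$. Assume that:

(i) $\inf_{i<j}\rho(x_i,x_j)=0$ for every infinite sequence $(x_j)$ in $X$;

(ii) for all $x,y\in X$ and $a\in A$, there is $a'\in A$ such that $g(y,a)\leq g(x,a')+\omega(\rho(x,y))$, and such that the expectation of $\rho$ under some coupling of $q(x,a')$ and $q(y,a)$ is at most $\rho(x,y)$.

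Then part 1) of theorem \ref{main} holds.
\end{cor}

\noindent{\bf Proof:} By (ii), Jensen's inequality and induction on the number of stages, $v_\theta(y)\leq v_\theta(x)+\omega(\rho(x,y))$ for every $\theta$ with finite support. The inequality extends to all $\theta$ by approximation. By (i), proposition \ref{basic} b) applies. \hfill$\Box$

\medskip

When $\rho$ is a distance, (i) is precompactness and (ii) is non expansiveness for the Kantorovich-Rubinstein distance. Without symmetry, $X$ may be unbounded.

\begin{exa}[Monotone problems]
Let $X=\N^d$, with $\rho(x,y)=0$ if $x\leq y$ and $\rho(x,y)=1$ otherwise. Condition (i) is Dickson's lemma. Condition (ii) holds, with $\omega(r)=r$, if for each action the payoff is non increasing in the state and the transition is stochastically non decreasing. This is the usual situation for queues, where a larger backlog is worse. All these problems have a general uniform value at each state, whether or not the queues can be stabilized.

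The same holds on $\R^d_+$ for dynamics $x\mapsto(x+\xi)^+$, where the action selects the law of $\xi$ and the payoffs are non increasing and uniformly Lipschitz in $x$. Take $\rho(x,y)=\|(x-y)^+\|_\infty$, and obtain (i) by applying Dickson's lemma to a fine grid.
\end{exa}

\begin{exa}[Limits of the statement]
On $\N$, let the state move from $x$ to $(x-1)^+$, with payoff $\mathbf 1_{x=0}$. This problem is monotone, and $v_n(x)=(1-x/n)^+$. So the chain condition implies neither total boundedness nor uniform convergence of $(v_n)$, and part 1) of the theorem cannot be made uniform on $X$.

The direction of the order also matters. On $\N^2$, let the action $a\in\N$ send $(i,x)$ to $(0,\max(x,a))$ if $i\geq1$, and to $(0,(x-1)^+)$ if $i=0$. The transition is monotone, and we take the non decreasing payoff $\mathbf 1_{x\geq1}$. At $(1,0)$ we have $v_n\to1$, whereas the average payoff of every strategy tends to $0$. There is no uniform value.
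\end{exa}

\begin{exa}[Splitting problems]
Start from any MDP on $X=\Delta(K)$, with arbitrary $g$ and $q$. Before each move, allow the decision maker to replace the state $p$ by a random state, which he observes, with finite support and mean $p$. This is the structure of dynamic information design, where $p$ is the belief of a receiver and the payoff is typically discontinuous in $p$. Each $v_\theta$ is a concave envelope. By proposition \ref{concave} a), the general uniform value exists at every state.
\end{exa}

\subsection{Preliminary lemmas}\label{lemmas}

We begin with three elementary facts.

Since $\theta_t\leq I(\theta)$ for all $t$, we have $T(\theta)\geq\sum_{t\geq0}(1-tI(\theta))^+\geq 1/(2I(\theta))$. Consequently
\begin{equation}\label{trivial}
e_{\alpha,2\alpha}(\theta)\geq1\quad\text{for all }\alpha\text{ and }\theta.
\end{equation}
So every interval $[\alpha,2\alpha]$ is a plateau, which we call trivial.

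For $m\in(0,\infty]$, say that $f$ is $m$-excessive if $f(q(x,a))\leq f(x)+1/m$ for all $x$ and $a$. Playing $a$ and then a nearly optimal strategy for $\theta$ shows that
\begin{equation}\label{exc}
v_\theta\ \text{ is }\ 1/I(\theta)\text{-excessive}.
\end{equation}

Given $U:X\to[0,1]$, let $R_mU$ be the infimum of the $m$-excessive functions above $U$. It is $m$-excessive, it lies between $U$ and $1$, and it is non decreasing in $m$. Moreover $m\mapsto R_mU(x)$ is continuous on $(0,\infty]$. Indeed it is a convex function of $1/m$, which gives continuity at finite $m$. And $\sup_{m<\infty}R_mU$ is excessive, so it equals $R_\infty U$.

\medskip

The first lemma turns bounds on blocks into a bound for any evaluation.

\begin{lem}\label{blocks}
Fix a state $x$, a strategy $\sigma$, a $\beta$-excessive function $f:X\to[0,1]$ and numbers $c\geq0$, $s\geq1$. For each $t$, let $B_t\in\F_t$ and let $\ell_t$ be an $\F_t$-measurable integer in $[1,s]$. Put $\bar g_t=(g_t+\dots+g_{t+\ell_t-1})/\ell_t$. Assume that $\ell_t=1$ on $B_t$, and that $\E(\bar g_t|\F_t)\leq f(x_t)+c$ outside $B_t$. Then for all $\theta$,
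$$\gamma_\theta(x,\sigma)\leq f(x)+c+\sum_t\theta_t\P(B_t)+\frac s2I(\theta)+\frac{T(\theta)}{\beta}.$$
\end{lem}

\noindent{\bf Proof:} Cut $\N^*$ into consecutive blocks, the block starting at $t$ having length $\ell_t$. Let $N_t$ be the indicator that a block starts at $t$, and put $\Theta_t=\theta_t+\dots+\theta_{t+\ell_t-1}$. Both are $\F_t$-measurable. Summing over the stages $r$ of the block starting at $t$,
$$\sum_r\theta_rg_r-\Theta_t\bar g_t=\sum_r\Big(\theta_r-\frac{\Theta_t}{\ell_t}\Big)\Big(g_r-\frac12\Big).$$
This is at most $s/2$ times the variation of $\theta$ inside the block. We sum over the blocks and condition each term on $\F_t$. Since $\sum_tN_t\Theta_t=1$, we get
$$\gamma_\theta(x,\sigma)\leq\E\Big(\sum_tN_t\Theta_tf(x_t)\Big)+c+\sum_t\theta_t\P(B_t)+\frac s2I(\theta).$$

Let $b(r)\leq r$ be the first stage of the block containing $r$, so that $\sum_tN_t\Theta_tf(x_t)=\sum_r\theta_rf(x_{b(r)})$. For $t\leq r$ we have $\{b(r)=t\}=\{N_t=1,\ t+\ell_t>r\}\in\F_t$, so $b(r)$ is a stopping time. As $f(x_t)-t/\beta$ is a supermartingale, $\E f(x_{b(r)})\leq f(x)+r/\beta$. \hfill$\Box$

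\medskip

The second lemma compares two ways of averaging at each of many separated scales. It shows that they rarely disagree, with a bound independent of the number of scales.

\begin{lem}\label{square}
Let $s_0,\dots,s_j$ be positive numbers with $s_{i+1}\geq2s_i$. For $i<j$, let $\kappa^i$ and $\theta^i$ be evaluations such that
$$I(\kappa^i)\leq1/s_i,\quad I(\theta^i)\leq1/s_i,\quad T(\kappa^i)+T(\theta^i)\leq3s_{i+1}.$$
Given a sequence $(g_t)$ in $[0,1]$, put $d^i_t=\sum_{r\geq1}(\kappa^i_r-\theta^i_r)g_{t+r-1}$. Then for every evaluation $\theta$ and every $\delta>0$,
$$\sum_{t\geq1}\theta_t\sum_{i<j}(d^i_t-\delta)^+\leq\frac8\delta+6s_jI(\theta).$$
\end{lem}

\noindent{\bf Proof:} Let $z\neq1$ be a complex number of modulus $1$, and $h=|1-z|$. For an evaluation $\kappa$, put $\hat\kappa(z)=\sum_r\kappa_rz^{r-1}$. We have $|1-\hat\kappa(z)|\leq hT(\kappa)$, and summation by parts gives $|\hat\kappa(z)|\leq2I(\kappa)/h$. So $\mu_i=\hat\kappa^i-\hat\theta^i$ satisfies
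$$|\mu_i(z)|\leq\min\Big\{2,\ \frac4{s_ih},\ 3s_{i+1}h\Big\}.$$
In $\sum_i|\mu_i(z)|$, the indices with $s_ih\geq1$ contribute at most $8$, and those with $s_{i+1}h\leq1$ at most $6$. There is at most one other index. Hence $\sum_i|\mu_i(z)|\leq16$ and $\sum_i|\mu_i(z)|^2\leq32$.

Put $y_t=\sqrt{\theta_t}\,g_t$ and $Y^i_t=\sum_r(\kappa^i_r-\theta^i_r)y_{t+r-1}$. Extend $y$ by $0$ to $\mathbb Z$. Since $\sum_ty_t^2\leq1$, Plancherel's formula gives $\sum_{i,t}(Y^i_t)^2\leq32$.

As $|\theta_t-\sqrt{\theta_t\theta_{t'}}|\leq|\theta_t-\theta_{t'}|$, we have $\theta_td^i_t\leq\sqrt{\theta_t}\,Y^i_t+D^i_t$, where
$$D^i_t=\sum_r(\kappa^i_r+\theta^i_r)\,|\theta_t-\theta_{t+r-1}|.$$
Using $\sqrt{\theta_t}\,Y^i_t\leq\delta\theta_t+(Y^i_t)^2/(4\delta)$, we obtain
$$\theta_t(d^i_t-\delta)^+\leq\frac{(Y^i_t)^2}{4\delta}+D^i_t.$$
Finally $\sum_t|\theta_t-\theta_{t+r-1}|\leq rI(\theta)$, so $\sum_tD^i_t\leq3s_{i+1}I(\theta)$. Since $\sum_{i<j}s_{i+1}\leq2s_j$, the result follows. \hfill$\Box$

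\medskip

The third lemma produces a single strategy from a lower bound on the values.

\begin{lem}\label{strategy}
Assume the chain condition. Let $u\in Z$ and $c\in\R$ satisfy $v_\theta(u)\geq c-e_{\alpha,\beta}(\theta)$ for all $\theta$. Then for each $\eta>0$ there is a Markov strategy $\sigma$ such that $\gamma_\theta(u,\sigma)\geq c-\eta-e_{\alpha,\beta}(\theta)$ for all $\theta$.
\end{lem}

\noindent{\bf Proof:} For $\nu\in Z$, let $S(\nu)$ be the closure in $[0,1]^{\N^*}$, for the product topology, of the set of sequences $(\E_{\nu,\sigma}g_t)_t$. This set is compact, and it is convex by Kuhn's theorem. The map $z\mapsto\langle\theta,z\rangle=\sum_t\theta_tz_t$ is affine and continuous, and its maximum on $S(\nu)$ is $v_\theta(\nu)$. So for every real convex function $\varphi$ on a convex set of evaluations, the minmax theorem of Fan (1953) gives
\begin{equation}\label{minmax}
\max_{z\in S(\nu)}\inf_\theta\big(\langle\theta,z\rangle+\varphi(\theta)\big)=\inf_\theta\big(v_\theta(\nu)+\varphi(\theta)\big).
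\end{equation}

Say that $\nu$ {\it sustains} a bounded sequence $y$ if $v_\theta(\nu)\geq\langle\theta,y\rangle$ for all $\theta$.

\smallskip

{\it Claim. If $\nu$ sustains $y$ and $\zeta>0$, then some rule $X\to\Delta_f(A)$, played for one stage from $\nu$, has expected payoff at least $y_1-\zeta$ and leads to a law which sustains $(y_{t+1}-\zeta)_{t\geq1}$.}

\smallskip

By (\ref{minmax}) with $\varphi(\theta)=-\langle\theta,y\rangle$, there is $z\in S(\nu)$ with $z\geq y$. Take strategies $\sigma^k$ whose payoff sequences converge to $z$, and let $u_k$ be the law of $x_2$ under $\sigma^k$. For large $k$, the first payoff of $\sigma^k$ is at least $y_1-\zeta$. Put $\lambda(\theta)=\sum_t\theta_ty_{t+1}$. Considering $\sigma^k$ from stage $2$ on, we see that $\liminf_kv_\theta(u_k)\geq\lambda(\theta)$ for each $\theta$.

If the claim fails, then for all large $k$ there is $\theta^k$ with $v_{\theta^k}(u_k)<\lambda(\theta^k)-\zeta$. Extract a subsequence along which the numbers $\lambda(\theta^k)$ stay in an interval of length $\zeta/3$. Extract again so that $v_{\theta^i}(u_k)\geq\lambda(\theta^i)-\zeta/3$ for $i<k$. Then $(v_{\theta^k},u_k)_k$ is infinite and $\zeta/3$-descending. This contradicts lemma \ref{lift} and proves the claim.

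\smallskip

Now apply (\ref{minmax}) at $u$ with $\varphi=e_{\alpha,\beta}$, on the set where it is finite. We get $y\in S(u)$ such that $\langle\theta,y\rangle\geq c-e_{\alpha,\beta}(\theta)$ for all $\theta$. Clearly $u$ sustains $y$. Using the claim at each stage $t$ with $\zeta=2^{-t}\eta$ defines a Markov strategy with $\E g_t\geq y_t-\eta$ for all $t$. \hfill$\Box$

\subsection{Proof of theorem \ref{main}}\label{proofmain}

Fix $\eps\in(0,1]$, and put $\delta=\eps/7$ and $L=\lceil8\delta^{-3}\rceil$. We go through the scales in increasing order, maintaining an approximate lower bound $U_j$ for the values and recording the evaluations which violate it. The chain condition stops this process. We then show that between two records the values are governed by the functions $R_mU_j$, which are monotone in $m$.

\medskip

{\bf Step 1: the records.} We define numbers $1=s_0<s_1<\dots$, evaluations $\theta^j$ and states $x^j$. Suppose that $s_j<\infty$ and $\theta^0,\dots,\theta^{j-1}$ are known. If $j<L$, put $U_j=1$. Otherwise let $U_j(x)$ be the $L$-th smallest of the numbers $v_{\theta^0}(x),\dots,v_{\theta^{j-1}}(x)$, counted with multiplicity. Let $s_{j+1}$ be the largest $\beta\in[2s_j,\infty]$ such that
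\begin{equation}\label{low}
v_\theta(x)\geq U_j(x)-\delta-e_{s_j,\beta}(\theta)\quad\text{for all }x\text{ and }\theta.
\end{equation}

This number exists. By (\ref{trivial}), $\beta=2s_j$ satisfies (\ref{low}), and the inequality passes to finite limits in $\beta$. If it holds for all finite $\beta$, then it holds for $\beta=\infty$ and $\theta$ with finite support. It extends to all $\theta$, because $I(\theta)$ and $v_\theta$ are the limits of the same quantities for the normalized truncations of $\theta$.

If $s_{j+1}=\infty$ we stop. Otherwise we choose $(x^j,\theta^j)$ violating (\ref{low}) for $\beta=2s_{j+1}$. Since $U_j\leq1$, we have
\begin{equation}\label{record}
v_{\theta^j}(x^j)<U_j(x^j)-\delta,\qquad I(\theta^j)\leq1/s_j,\qquad T(\theta^j)\leq2s_{j+1}.
\end{equation}

At most $L-1$ indices $i<j$ satisfy $v_{\theta^i}(x^j)<U_j(x^j)$. We can thus color the indices one after the other with $L$ colors, giving $j$ a color used by none of these $i$. By (\ref{record}), the pairs $(v_{\theta^j},x^j)$ of a given color form a $\delta$-descending sequence. So the construction stops, with $s_p=\infty$ for some finite $p\leq LH(\delta)+1$.

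\medskip

{\bf Step 2: the values between two records.} We show that for $j<p$, for $s_j\leq\alpha<\beta\leq s_{j+1}$ and for all $\theta$,
\begin{equation}\label{sandwich}
R_\alpha U_j-\delta-e_{\alpha,\beta}(\theta)\ \leq\ v_\theta\ \leq\ R_\beta U_j+3\delta+e_{\alpha,\beta}(\theta).
\end{equation}
We may assume that $e_{\alpha,\beta}(\theta)\leq1$. Then $v_\theta+\delta+e_{\alpha,\beta}(\theta)$ is $\alpha$-excessive by (\ref{exc}), and it is above $U_j$ by (\ref{low}). This gives the first inequality.

The second one is obvious if $j<L$, so let $j\geq L$. For $i<j$, let $\kappa^i$ be uniform on $\{1,\dots,\lceil s_i\rceil\}$. We have $\lceil s_i\rceil\leq s_{i+1}\leq s_j$, so by (\ref{record}) the hypotheses of lemma \ref{square} hold. Fix an initial state $x$ and a strategy $\sigma$, and define $d^i_t$ from the realized payoffs. Let $B_t$ be the event that $\E(d^i_t|\F_t)>2\delta$ for at least $L$ indices $i<j$. Then $L\delta\,\P(B_t)\leq\sum_i\E(d^i_t-\delta)^+$. Applying lemma \ref{square} along each play, we get
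$$\sum_t\theta_t\P(B_t)\leq\frac8{L\delta^2}+\frac{6s_j}{L\delta}I(\theta)\leq\delta+\frac{s_j}2I(\theta).$$

At least $L$ indices $i<j$ satisfy $v_{\theta^i}(x_t)\leq U_j(x_t)$. Outside $B_t$, one of them also satisfies $\E(d^i_t|\F_t)\leq2\delta$. Take the first such index and put $\ell_t=\lceil s_i\rceil$. With the notation of lemma \ref{blocks},
\begin{align*}
\E(\bar g_t|\F_t)&=\E\Big(\sum_r\theta^i_rg_{t+r-1}\,\Big|\,\F_t\Big)+\E(d^i_t|\F_t)\\
&\leq v_{\theta^i}(x_t)+2\delta\ \leq\ R_\beta U_j(x_t)+2\delta.
\end{align*}
On $B_t$ put $\ell_t=1$. Lemma \ref{blocks}, with $f=R_\beta U_j$, $c=2\delta$ and $s=s_j$, gives
$$\gamma_\theta(x,\sigma)\leq R_\beta U_j(x)+3\delta+s_jI(\theta)+T(\theta)/\beta.$$
This proves (\ref{sandwich}) on $X$, hence on $Z$ by linearity.

\medskip

{\bf Step 3: plateaus at a given $u$.} Fix $j<p$ and write $W_m=R_mU_j$. Suppose that $[\alpha,\beta]\subset[s_j,s_{j+1}]$ and
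\begin{equation}\label{flat}
W_\beta(u)\leq W_\alpha(u)+9\delta.
\end{equation}
Put $w=W_\alpha(u)+5\delta$. By (\ref{sandwich}), $w-6\delta-e_{\alpha,\beta}(\theta)\leq v_\theta(u)\leq w+7\delta+e_{\alpha,\beta}(\theta)$. By lemma \ref{strategy} with $\eta=\delta$, the interval $[\alpha,\beta]$ is an $\eps$-plateau at $u$.

The map $m\mapsto W_m(u)$ is continuous and non decreasing, with values in $[0,1]$. So $[s_j,s_{j+1}]$ is covered by at most $\lceil1/\delta\rceil$ intervals satisfying (\ref{flat}). Hence $J(u,\eps)\leq p\lceil1/\delta\rceil$. This number is finite, and it is at most $CH(\delta)\eps^{-4}$.

\medskip

{\bf Step 4: plateaus common to all states.} Assume that $H(\delta)$ is finite, and keep $j$ fixed. Put $\alpha_1=s_j$. Given $\alpha_k<s_{j+1}$, let $\beta_k$ be the largest $\beta\in[\alpha_k,s_{j+1}]$ such that $W_\beta\leq W_{\alpha_k}+9\delta$ on $X$. Stop if $\beta_k=s_{j+1}$. Otherwise put $n_k=\lceil2\beta_k/\delta\rceil$ and $\alpha_{k+1}=n_k/\delta$, and stop if $\alpha_{k+1}\geq s_{j+1}$.

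By step 3, the interval $[\alpha_k,\beta_k]$ is a single point or an $\eps$-plateau at every state. The interval $[\beta_k,\alpha_{k+1}]$ is covered by $\lceil\log_2(3/\delta^2)\rceil$ trivial plateaus. It remains to bound the number of rounds.

Suppose that $\alpha_{h+1}<s_{j+1}$, and let $k\leq h$. Inequality (\ref{sandwich}) on $[2\beta_k,\alpha_{k+1}]$ gives
$$W_{2\beta_k}-3\delta\leq v_{n_k}\leq W_{\alpha_{k+1}}+5\delta.$$
By maximality of $\beta_k$, there is a state $y_k$ with $W_{2\beta_k}(y_k)>W_{\alpha_k}(y_k)+9\delta$. So for $2\leq k\leq i\leq h$,
$$v_{n_{k-1}}(y_k)\leq W_{\alpha_k}(y_k)+5\delta<W_{2\beta_k}(y_k)-4\delta\leq v_{n_i}(y_k)-\delta.$$
Thus the sequence $(v_{n_h},y_1),(v_{n_{h-1}},y_h),\dots,(v_{n_1},y_2)$ is $\delta$-descending; its first state plays no role. We get $h\leq H(\delta)$, and
$$J(\eps)\leq p\,(H(\delta)+1)\big(1+\lceil\log_2(3/\delta^2)\rceil\big)\leq CH(\delta)^2\eps^{-4}.$$

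\medskip

{\bf Step 5: the general uniform value.} For each $\eps$, step 3 provides an $\eps$-plateau at $u$ of the form $[\alpha,\infty]$, with a number $w$ and a strategy $\sigma$. In particular $|v_n(u)-w|\leq\eps+\alpha/n$ for all $n$. As $\eps$ is arbitrary, $v_n(u)$ has a limit $v^*(u)$, and $|v^*(u)-w|\leq\eps$. So for all $\theta$,
$$v^*(u)-2\eps-\alpha I(\theta)\leq\gamma_\theta(u,\sigma)\leq v_\theta(u)\leq v^*(u)+2\eps+\alpha I(\theta).$$
Hence $v^*(u)$ is the general uniform value at $u$. When the heights are finite, step 4 gives the same $\alpha$ for all states.

Finally put $U=\inf_nv_n$ on $X$. The function $v^*$ is above $U$, and it is excessive by (\ref{exc}). So $v^*\geq R_\infty U$. Conversely, let $\eta>0$. There is $n_0$ such that $\min_{n\leq n_0}v_n\leq U+\eta$ on $X$. Otherwise, for every $n_0$ some $v_{n'}$ would be below $\min_{n\leq n_0}v_n-\eta$ at some state, and we could build an infinite $\eta$-descending sequence. Apply lemma \ref{blocks} with $f=R_\infty U$, $B_t=\emptyset$, and $\ell_t$ minimizing $v_n(x_t)$ over $n\leq n_0$. We get $v_\theta\leq R_\infty U+\eta+n_0I(\theta)$ for all $\theta$, hence $v^*\leq R_\infty U$. \hfill$\Box$

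\section{Applications to hidden states and to games}\label{sec4}

In this section $K$ is a finite set with at least two elements, and $\eps\in(0,1]$. We write $c_K$ and $C_K$ for positive constants which depend only on $|K|$.

\subsection{POMDPs on a finite set of states}

Consider a POMDP with set of states $K$, arbitrary sets of actions and signals, transitions with finite support and payoffs in $[0,1]$. The associated MDP on beliefs $p\in\Delta(K)$ has the same $\theta$-values, and its strategies can be played in the POMDP with the same payoffs (Renault and Venel, 2012, subsection 4.1). By the plateaus of the POMDP we mean those of this MDP.

\begin{thm}\label{pomdp}
For every POMDP with set of states $K$ and every initial belief $p$,
$$J(p,\eps)\leq C_K\,\eps^{-|K|-4}\qquad\text{and}\qquad J(\eps)\leq C_K\,\eps^{-2|K|-4}.$$
\end{thm}

\noindent{\bf Proof:} Each $v_\theta$ is a supremum of linear functions with coefficients in $[0,1]$, so it is $1$-Lipschitz for $\|.\|_1$. The simplex is covered by $C_K\eps^{1-|K|}$ sets of diameter at most $\eps/14$. Apply corollary \ref{compact}. \hfill$\Box$

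\begin{rem}
It follows that a list of $C_K\eps^{-|K|-5}\log(2/\eps)$ strategies contains, for every horizon $n\geq1$, a strategy which is $6\eps$-optimal at $p$. Indeed the strategy of a plateau $[\alpha,\beta]$ is $6\eps$-optimal for $\alpha/\eps\leq n\leq\eps\beta$. The other horizons in the plateau lie in two intervals of ratio $1/\eps$. There, one strategy serves all the horizons between $n$ and $(1+\eps)n$, since the corresponding average payoffs differ by at most $\eps$.
\end{rem}

\subsection{Repeated games with an informed controller}

Consider a zero-sum repeated game with set of states $K$, finite sets of actions and signals, payoffs in $[0,1]$ and a given initial distribution $\pi$. Player 1 is an informed controller if two conditions hold. His signal always reveals the state and the signal of player 2. And the joint law of the new state and of the signal of player 2 does not depend on the action of player 2.

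We call $[\alpha,\beta]$ an $\eps$-plateau of the game if there are a number $w$ and strategies $\sigma^*$, $\tau^*$ such that, for all $\theta$ and all strategies $\sigma$, $\tau$,
$$\gamma_\theta(\pi,\sigma^*,\tau)\geq w-\eps-e_{\alpha,\beta}(\theta)\quad\text{and}\quad\gamma_\theta(\pi,\sigma,\tau^*)\leq w+\eps+e_{\alpha,\beta}(\theta).$$

\begin{thm}\label{game}
In every repeated game with an informed controller and set of states $K$, at most $C_K\,\eps^{-|K|/2-5}$ $\eps$-plateaus are needed to cover $[1,\infty]$.
\end{thm}

The existence of the last plateau is theorem 4.9 of Renault and Venel (2012). Some restriction on the control is necessary, since the Big Match has no general uniform value (Ziliotto, 2016).

\medskip

\noindent{\bf Proof:} We use the reduction of Renault (2012), also described in the proof of theorem 4.9 of Renault and Venel (2012). It gives an MDP on $\Delta(K)$, whose state is the belief of player 2 and whose actions specify a mixed action of player 1 for each $k\in K$, together with an initial law $\hat\pi\in Z$. The following properties hold.
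\begin{itemize}
\item[(a)] The functions $v_\theta$ of the MDP are concave and $1$-Lipschitz, and $v_\theta(\hat\pi)$ is the $\theta$-value of the game.
\item[(b)] Each Markov strategy of the MDP induces a strategy of player 1 which obtains at least the same expected payoff, at every stage and against every $\tau$. (Player 1 draws the lotteries of the MDP strategy privately. The guarantee would hold even if player 2 saw their outcomes.)
\item[(c)] For each $n$, player 2 has a strategy which is optimal simultaneously for the uniform evaluations on all the blocks $\{ln+1,\dots,ln+n\}$, $l\geq0$.
\end{itemize}

By (a), proposition \ref{concave} b) and theorem \ref{main}, we have $J(\hat\pi,\eps)\leq C_K\eps^{-(|K|+9)/2}$. Let $[\alpha,\beta]$ be an $\eps$-plateau of the MDP at $\hat\pi$, with number $w$. Property (b) provides $\sigma^*$.

Let $\tau^*$ be given by (c) for $n=\lceil2\alpha/\eps\rceil$. The uniform evaluation on block $l$ has impatience at most $2/n$ and mean at most $(l+1)n$. So against $\tau^*$, the expected average payoff on this block is at most $w+2\eps+(l+1)n/\beta$. Replacing $\theta$ by its average on each block changes the payoff by at most $nI(\theta)$. Therefore, for all $\sigma$ and $\theta$,
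$$\gamma_\theta(\pi,\sigma,\tau^*)\leq w+2\eps+\frac n\beta+nI(\theta)+\frac{T(\theta)}\beta.$$
If $\beta>n/\eps$, then $[n,\beta]$ is a $3\eps$-plateau of the game. In all cases, what remains of $[\alpha,\beta]$ lies in $[\alpha,3\alpha/\eps^2]$, which is covered by $O(\log(2/\eps))$ trivial plateaus. Replacing $\eps$ by $\eps/3$ ends the proof. \hfill$\Box$

\subsection{Lower bounds}

The coefficient $1/2$ in the exponent of theorem \ref{game} cannot be reduced.

\begin{pro}\label{lower}
Let $|K|\geq5$. For each $\eps$ there is a repeated game with an informed controller and set of states $K$ in which at least $c_K\,\eps^{-|K|/2+2}$ $\eps$-plateaus are needed to cover $[1,\infty]$. The same bound holds for a finite POMDP without signals, at a given initial state.
\end{pro}

\noindent{\bf Proof:} We may assume that $\eps$ is small, and we put $\eta=5\eps$. The states are an initial state $o$, an absorbing state $\dagger$, and $d=|K|-2$ live states.

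The unit sphere of $\{z\in\R^d:\sum_kz_k=0\}$ has dimension $|K|-4$. It contains $m\geq c_K\eps^{-(|K|-4)/2}$ points $z^1,\dots,z^m$ with $\|z^i-z^l\|_2^2\geq4d\eta$ for $i\neq l$. Define the probabilities $p^i=(\mathbf 1+z^i)/d$ on the live states, and the vectors $\phi^i=(\mathbf 1+z^i)/2\in[0,1]^d$. With $y=\frac12+\frac1{2d}$, we have
$$\langle\phi^i,p^i\rangle=y,\qquad\langle\phi^i,p^l\rangle\leq y-\eta\quad\text{for }i\neq l.$$

Let $Q$ be a large integer. The controller has actions $E_i$ and $G_i$, for $1\leq i\leq m$. At $o$, the action $E_i$ succeeds with probability $Q^{4-8i}$, and a live state is then drawn from $p^i$. At any state, the action $G_i$ leads to $\dagger$ with probability $Q^{-8i}$. In all other cases the state does not move. The payoff is $0$, except when some $G_i$ is played at a live state $k$:
\begin{itemize}
\item In the POMDP this payoff is $\phi^i_k$. We put $y_0=y$.
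\item In the game, player 2 chooses $j\in\{1,\dots,m\}$ and this payoff is $\frac12\big(1+\langle\phi^j,p^i\rangle-\phi^j_k\big)$. Player 2 is told $i$ when $E_i$ succeeds, and nothing else. Player 1 sees the state and this signal. We put $y_0=1/2$.
\end{itemize}

Fix $i$ and let $Q\to\infty$. With horizon $Q^{8i-2}$, the controller can play $E_i$ for $Q^{8i-3}$ stages and then $G_i$. With probability tending to $1$, the first action succeeds and $\dagger$ is not reached. The live state has law $p^i$ and is independent of the actions of player 2. So the value is at least $y_0-o(1)$.

With horizon $Q^{8i+2}$, the probability that some $E_l$ with $l>i$ succeeds is at most $Q^{-2}$. The expected number of stages at which some $G_l$ with $l\leq i$ is played outside $\dagger$ is at most $Q^{8i}$. Up to $o(1)$, the payoff thus comes from actions $G_{i'}$ played after a success of $E_l$, with $l\leq i<i'$. In the POMDP, the conditional expectation of such a payoff is at most $y-\eta$. In the game, let player 2 play $j=l$ once he is told $l$. If $k$ is the live state drawn, each of these payoffs is at most the non negative number $\frac12(1+y-\eta-\phi^l_k)$, whose expectation given $l$ is $\frac12(1-\eta)$. In both cases the value is at most $y_0-\eta/2+o(1)$.

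If an $\eps$-plateau contained $[Q^{8i-3},Q^{8i+3}]$, these two values would differ by at most $2\eps+4/Q$. This is impossible for large $Q$. The $m$ intervals are disjoint, so a plateau contains at most one of their left endpoints, and at least $m$ plateaus are needed. \hfill$\Box$

\begin{exa}
The same argument shows that the powers of $H$ in theorem \ref{main} are optimal for each fixed $\eps<1/2$. Take $n$ sources, $n$ targets and an absorbing state. The payoff is $1$ at the targets and $0$ elsewhere. At source $l$, action $i$ leads to target $i$ with probability $\lambda_{i,l}$. Target $i$ leads to the absorbing state with probability $\mu_i$. Otherwise the state does not move. Let
$$\lambda_{1,1},\dots,\lambda_{1,n},\ \mu_1,\ \lambda_{2,1},\dots,\lambda_{2,n},\ \mu_2,\ \dots$$
be $Q^{-8},Q^{-16},\dots$, in this order.

With horizon $Q^{-2}/\lambda_{i,l}$, the value at source $l$ tends to $0$: the targets before $i$ are too short-lived, and the others are too slow to reach. With horizon $Q^2/\lambda_{i,l}$, it tends to $1$ thanks to action $i$. So no $\eps$-plateau at source $l$ contains $[Q^{-3}/\lambda_{i,l},Q^3/\lambda_{i,l}]$ when $Q$ is large. Hence $J(l,\eps)\geq n$ and $J(\eps)\geq n^2$, whereas $H(\eps/7)\leq(2n+1)\lceil14/\eps\rceil$.
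\end{exa}

\begin{rem}
We do not claim that the factor $\eps^{-4}$ in theorem \ref{main} is optimal. For POMDPs, the right exponent of $1/\eps$ lies between $|K|/2-2$ and $|K|+4$, and we have not determined it.
\end{rem}

\section{References}

\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{5pt}

Avigad, J. and J. Rute (2015): Oscillation and the mean ergodic theorem for uniformly convex Banach spaces. Ergodic Theory and Dynamical Systems, 35, 1009--1027.

Bergelson, V. (1985): Sets of recurrence of $\mathbb Z^m$-actions and properties of sets of differences in $\mathbb Z^m$. Journal of the London Mathematical Society, 31, 295--304.

Blackwell, D. (1962): Discrete dynamic programming. Annals of Mathematical Statistics, 33, 719--726.

Chatterjee, K., D. Lurie, R. Saona and B. Ziliotto (2026): Approximating the uniform value in hidden stochastic games with Doeblin condition. arXiv:2602.06480.

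Chatterjee, K., R. Saona and B. Ziliotto (2022): Finite-memory strategies in POMDPs with long-run average objectives. Mathematics of Operations Research, 47, 100--119.

Dudley, R.M. (1974): Metric entropy of some classes of sets with differentiable boundaries. Journal of Approximation Theory, 10, 227--236.

Fan, K. (1953): Minimax theorems. Proceedings of the National Academy of Sciences, 39, 42--47.

Finkel, A. and Ph. Schnoebelen (2001): Well-structured transition systems everywhere! Theoretical Computer Science, 256, 63--92.

Grothendieck, A. (1952): Crit\`eres de compacit\'e dans les espaces fonctionnels g\'en\'eraux. American Journal of Mathematics, 74, 168--186.

Jones, R.L., I.V. Ostrovskii and J.M. Rosenblatt (1996): Square functions in ergodic theory. Ergodic Theory and Dynamical Systems, 16, 267--305.

Katznelson, Y. and B. Weiss (1982): A simple proof of some ergodic theorems. Israel Journal of Mathematics, 42, 291--296.

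Madani, O., S. Hanks and A. Condon (2003): On the undecidability of probabilistic planning and related stochastic optimization problems. Artificial Intelligence, 147, 5--34.

Renault, J. (2011): Uniform value in dynamic programming. Journal of the European Mathematical Society, 13, 309--330.

Renault, J. (2012): The value of repeated games with an informed controller. Mathematics of Operations Research, 37, 154--179.

Renault, J. (2014): General limit value in dynamic programming. Journal of Dynamics and Games, 1, 471--484.

Renault, J. and X. Venel (2012): A distance for probability spaces, and long-term values in Markov Decision Processes and Repeated Games. arXiv:1202.6259, whose numbering we use. Revised version in Mathematics of Operations Research, 42 (2017), 349--376.

Rosenberg, D., E. Solan and N. Vieille (2002): Blackwell optimality in Markov decision processes with partial observation. Annals of Statistics, 30, 1178--1193.

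Russo, D. and B. Van Roy (2013): Eluder dimension and the sample complexity of optimistic exploration. Advances in Neural Information Processing Systems, 26.

Venel, X. and B. Ziliotto (2016): Strong uniform value in gambling houses and partially observable Markov decision processes. SIAM Journal on Control and Optimization, 54, 1983--2008.

Venel, X. and B. Ziliotto (2021): History-dependent evaluations in partially observable Markov decision process. SIAM Journal on Control and Optimization, 59, 1730--1755.

Ziliotto, B. (2016): General limit value in zero-sum stochastic games. International Journal of Game Theory, 45, 353--374.

\end{document}
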